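# A Sharp Inverse-Square Bound for N-Step Pilot Projects with Lognormal Costs: A Local Time Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the value of an $N$-step pilot project in the model of Errais and Sadowsky can be raised by choosing the investment level of each step. Revenues are fixed, and costs are lognormal with both market and technical uncertainty. Learning and cost reduction are at most proportional to the outlay, at a price low enough for some pilot to be worthwhile. We prove that the best value attainable with $N$ steps falls short of the value of unlimited steps by $(\Theta C+o(1))/N^2$, where $C$ is an explicit function of the data and $\Theta$ is a universal constant. The bound holds for every step duration, and it is approached as the duration and the minimum outlay vanish. We show that $36\le\Theta<\infty$, and that the constant drops to exactly $9/4$ if steps can be interrupted. Starting in the region where learning is optimal, investment levels fixed in advance lose at least order $1/N$.

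## 1 Introduction

A firm that runs a pilot project buys information in installments. Each installment is budgeted before its outcome is known, and between installments the firm may pause while input prices move. A firm limited to $N$ funding decisions will sometimes pay for information that has become useless, and will sometimes wait when it should be learning. This paper computes the cost of that limit for large $N$.

Errais and Sadowsky (2005) model such a pilot as a compound perpetual Bermudan option. Their general model lets the firm choose the outlay of each step from an interval. They solve it after reducing this choice to a go/no-go decision, and leave the variable investment level open. We ask how much a variable level can achieve.

Roberts and Weitzman (1981) studied continuous learning in which the variance resolved is proportional to the money spent. Pindyck (1993) combined technical uncertainty of this kind with market uncertainty. Neither paper limits the number of funding decisions.

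Dixit (1991) showed that a small switching cost creates a band of inaction whose width is of the order of its cube root. Øksendal (1999) studied the disproportionate effect of small intervention costs on value. Altarovici, Muhle-Karbe and Soner (2015) and Cai, Rosenbaum and Tankov (2017) obtained sharp asymptotics for small fixed costs by passing to a control problem for Brownian motion. We borrow the cube-root scaling and the idea of a limiting problem from this literature. There, an intervention switches a regime or moves the state to a chosen point. A pilot step instead produces a Gaussian jump that the firm cannot aim.

Dupuis and Wang (2005) found the loss from restricting optimal stopping to a uniform grid. Bartroff (2006) and Dyrssen and Ekström (2018) studied Brownian motion sampled in stages of adaptively chosen length. Bayraktar and Kravitz (2015) proved, for quickest detection, that the value of $n$ adaptive observations converges to that of continuous observation. These models have no second, freely observed source of uncertainty on which the decision maker can wait. We know of no earlier rate for the pilot problem.

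Our contributions concern Real Options and Dynamic Programming. In the former, we work with fixed revenues, lognormal costs and a sufficiently low price $c$ per unit of technical variance (Assumptions 1 to 3). Let $V_N$ be the supremum of the values of all such $N$-step pilots, and let $W$ be the value with unlimited steps. Our main result, Proposition 7, is

$$W(x)-V_N(x)=\Big(\Theta\,\frac{cp}{k^3}\,h(x)+o(1)\Big)\frac1{N^2},\tag{1}$$

uniformly in the log cost $x$. The quantities $W,p,k,h$ are given by formulas below. The constant $\Theta$ depends on none of the data. We characterize it and prove $36\le\Theta<\infty$, but we do not find it in closed form. For interruptible steps, (1) holds with $\Theta$ replaced by $9/4$. From a start in the learning region, go/no-go funding loses at least order $1/N$.

On the Dynamic Programming side, we reduce the problem to one whose cost is measured per unit of local time. We also pass from a fee per step to a hard limit on the number of steps without losing the constant.

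Section 2 sets up the model. Section 3 proves (1). Section 4 treats go/no-go funding and interprets the results. Section 5 concludes.

## 2 The Model

### 2.1 General Structure

All expectations are risk neutral. Let $K$ be the cost of the commercial stage and $x=\ln K$. In the model of Errais and Sadowsky the firm must complete $N$ steps before launching. Each step lasts $\Delta T$ and costs a chosen amount $I\in[\underline I,\overline I]$. Investment may be suspended between steps.

**Assumption 1: Market Uncertainty.** Revenues are fixed at $\bar S>0$, so launching pays $F(x)=\bar S-e^x$. The launch may be deferred. The risk free rate is $r>0$, and without investment
$$dK=(r-\delta)K\,dt+\sigma_kK\,dw,\qquad \sigma_k>0.$$

Put $\bar r=r/\sigma_k^2$, $\mu=(r-\delta)/\sigma_k^2-\frac12$, and
$$p=\sqrt{\mu^2+2\bar r}+\mu>0,\qquad \tilde p=\sqrt{\mu^2+2\bar r}-\mu>0.$$
The option to launch is a perpetual put, with value $V_0$ (Merton, 1973). It is exercised when $x\le x^*$, where $e^{x^*}=p\bar S/(p+1)$. For $x\ge x^*$ we have $V_0(x)=\bar Se^{-p(x-x^*)}/(p+1)$.

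**Assumption 2: Learning.** There are constants $c>0$ and $\beta\ge0$ with the following property. In addition to the market move, a step with outlay $I$ multiplies $K$ by an independent lognormal factor $\xi$ with
$$\operatorname{Var}\ln\xi\le I/c,\qquad E\xi\ge e^{-\beta I/c}.\tag{2}$$
The law of $\xi$ may depend on $I$ and on the number of steps remaining.

The parametric specification of Errais and Sadowsky satisfies (2) for suitable $c,\beta$ once $N$, $\Delta T$ and $\overline I$ are given. We hold $c$ and $\beta$ fixed as $N$ grows, so extra steps do not make information cheaper. Write $\nu=\beta+\frac12$.

**Assumption 3: The Price of Learning.** $\displaystyle c<\frac{p(p+2\nu)}{2(p+1)}\,\bar S$.

### 2.2 Policies and the Variance Clock

The most favorable pilot has instantaneous steps, unrestricted outlays and equality in (2). We describe it on a clock that counts accumulated variance, market and technical together.

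Let $B$ be a Brownian motion in some filtration. A *policy* consists of a bounded number of successive disjoint intervals $[\tau_i,\tau_i+v_i)$, called steps, followed by a launch time $\tau$. The $\tau_i$ and $\tau$ are stopping times, with the value $\infty$ meaning that the action is never taken. We consider two kinds of step:

- A *committed* step has a length $v_i>0$ that is known at time $\tau_i$. This is the case of Errais and Sadowsky, and it is our default.
- An *interruptible* step may end at any finite stopping time after $\tau_i$.

With $J$ the union of the steps, the log cost and the discount factor are
$$dX_t=dB_t+(\mu1_{J^c}-\nu1_J)\,dt,\qquad D_t=\exp\big(-\bar r\,|[0,t]\setminus J|\big),$$
where $X_0=x$ and $D_\infty=0$. The payoff is
$$E\Big[D_\tau F(X_\tau)-c\int_JD_t\,dt\Big].$$
We consider only policies with finite expected discounted outlay. Let $V_N(x)$ be the supremum of the payoff over policies with at most $N$ committed steps, and let $V_N^\circ(x)$ be its interruptible counterpart.

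The generators for waiting and for learning are
$$\mathcal Lf=\tfrac12f''+\mu f'-\bar rf=\tfrac12(\partial+p)(\partial-\tilde p)f,\qquad \mathcal Af=\tfrac12f''-\nu f'.$$
If Assumption 3 fails, then $\mathcal AV_0\le c$ almost everywhere and no step adds value.

### 2.3 Bellman Equation

Define the monotone operators
$$\mathcal Gf(x)=\sup_{v>0}E\big[f(x+B_v-\nu v)-cv\big],$$
$$\mathcal Tf(x)=\sup_\tau E\big[e^{-\bar r\tau}\max\{F,\mathcal Gf\}(x+B_\tau+\mu\tau)\big].$$
Here $v$ is a number for committed steps and a stopping time for interruptible ones. The usual backward induction gives $V_N=\mathcal TV_{N-1}$, and likewise for $V_N^\circ$.

Each policy's payoff is affine and nonincreasing in $K$. Hence $V_N$ is convex and nonincreasing in $K$. Since $0\le V_N\le\bar S$, it is also $\bar S$-Lipschitz in $x$.

**Proposition 1** *Under Assumptions 1 and 2, let $U_N$ be the value of an $N$-step pilot of Errais and Sadowsky, with any $\Delta T,\underline I,\overline I$. Then $U_N\le V_N$. If (2) holds with equality and $\overline I\ge\bar S$, then $U_N\to V_N$ uniformly as $\Delta T,\underline I\to0$.*

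*If the outlays $I_1,\dots,I_N$ are fixed in advance, then $U_N$ is at most the best payoff of a policy whose $i$-th step, if taken, has length $I_i/c$.*

**Proof.** We use induction, starting from $U_0=V_0$. The discounted value of $V_{N-1}$ is a supermartingale under the market dynamics. Removing the delay $\Delta T$ from a step therefore cannot lower its continuation value. Since $V_{N-1}$ is convex and nonincreasing in $K$, neither can replacing $\xi$ by the factor with equality in (2). Investing is thus worth at most $\mathcal GV_{N-1}$, which gives $U_N\le V_N$. The same induction applies when the outlays are prescribed.

For the limit, note that $\mathcal GV_{N-1}\ge V_{N-1}\ge F$, so the right to launch early adds nothing to $V_N$. Outlays above $\bar S$ are never useful. Both $V_{N-1}$ and $\mathcal GV_{N-1}$ are bounded and Lipschitz. Raising an outlay to $\underline I$, delaying its result by $\Delta T$, and rounding a stopping time up to the grid therefore each change the value by a uniform $o(1)$. ■

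We will also need a problem with fees. Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$, and charge an extra $\lambda\chi(X)$, discounted by $D$, at the end of each step. Let $W_\lambda$ be the best payoff net of fees over all policies. Backward induction and monotone convergence in the number of steps give
$$W_\lambda=\mathcal T(W_\lambda-\lambda\chi),\qquad V_0\le W_\lambda\le\bar S.\tag{3}$$

## 3 Solution Approach: Local Time

Assumptions 1 to 3 hold from now on. The letters $C$ and $\kappa$ denote positive constants that depend only on the data of the model and may change from line to line.

### 3.1 The Benchmark

Let $\omega_0=2c/(p(p+2\nu))$ and
$$\omega(y)=\begin{cases}\omega_0e^{-py},&y\ge0,\\[2pt] \omega_0-\dfrac c\nu\,y+\dfrac{cp}{2\nu^2(p+2\nu)}\,(e^{2\nu y}-1),&y\le0.\end{cases}$$
This function is $C^2$, positive, strictly decreasing and strictly convex. It satisfies $\mathcal L\omega=0$ for $y\ge0$ and $\mathcal A\omega=c$ for $y\le0$.

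As $b$ runs over $\mathbb R$, the quantity $\min_x[\omega(x-b)+e^x]$ increases continuously and strictly from $0$ to $\infty$. Fix $b$ so that it equals $\bar S$, and let $a$ be the minimizer. If $a\ge b$, the first order condition would give $\bar S=(p+1)\omega(a-b)\le(p+1)\omega_0$, contrary to Assumption 3. Hence $a<b$. Define
$$W(x)=\begin{cases}F(x),&x\le a,\\ \omega(x-b),&x\ge a,\end{cases}\qquad h(x)=\begin{cases}0,&x\le a,\\ \dfrac{e^{2\nu x}-e^{2\nu a}}{e^{2\nu b}-e^{2\nu a}},&a\le x\le b,\\ e^{-p(x-b)},&x\ge b,\end{cases}$$
and
$$k=h'(b-)-h'(b+)=p+\frac{2\nu}{1-e^{-2\nu(b-a)}}.$$

An unconstrained firm launches below $a$, learns on the *learning region* $(a,b)$, and waits above $b$. The function $h$ is its discounted probability of reaching $b$. We call $W(x)$ minus the payoff of a policy its *loss*.

**Proposition 2** *The functions $q=c-\mathcal AW$ and $m=-\mathcal LW$ are bounded and nonnegative. The loss of every policy is*
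$$\ell=E\Big[\int_0^\tau D_t\big(q(X_t)1_J+m(X_t)1_{J^c}\big)dt+D_\tau(W-F)(X_\tau)\Big].\tag{4}$$
*Moreover:*

*(a) $q(x)=cp(x-b)^++O((x-b)^2)$ and $m(x)=cp(x-b)^-+O((x-b)^2)$.*

*(b) $\kappa1_{\{x<a\}}\le q(x)\le c1_{\{x<a\}}+cp(x-b)^+$.*

*(c) $m(x)\ge\kappa(b-x)$ on $(a,b)$, and $m=0$ on $[b,\infty)$.*

*(d) $(W-F)(x)\ge\kappa((x-a)^+)^2$.*

**Proof.** We have $q=0$ on $(a,b)$ and $q=c(1-e^{-p(x-b)})$ above $b$. Below $a$ we have $q=c-\beta e^x$. At $a$, the functions $F$ and $\omega(\cdot-b)$ agree to first order, and $F''<0<\omega''$. Thus $\beta e^a=\mathcal AF(a)<c$. This proves the claims about $q$.

Next, $m=0$ on $[b,\infty)$. On $(a,b)$, using $\bar r=p\tilde p/2$,
$$-m'(x)=\frac{cp}{2\nu}\Big[\tilde p+(2\nu-\tilde p)e^{2\nu(x-b)}\Big].$$
The bracket lies between $\tilde p$ and $2\nu$, and it equals $2\nu$ at $b$. This gives (a) and (c). Below $a$, the function $m$ is affine in $e^x$. It tends to $\bar r\bar S$ as $e^x\to0$, and $m(a-)>m(a+)>0$, so it is positive there.

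Claim (d) follows from $(W-F)''\ge e^a$ above $a$. Finally, $W$ is $C^1$ and piecewise $C^2$, and $W,W',W''$ are bounded. Itô's formula for $D_tW(X_t)$ gives (4). ■

In particular $W\ge V_0$, so $W(x^*)\ge\bar S/(p+1)>\omega_0=W(b)$. Since $W$ is decreasing, $x^*<b$.

### 3.2 The Local Problem

By Proposition 2(a), learning just above $b$ and waiting just below $b$ are penalized with the same slope $cp$. This is why the limiting problem has no parameters. Define
$$\Gamma(T)=\inf E\Big[n+\int_0^T\big(B_t^+1_J+B_t^-1_{J^c}\big)dt\Big].\tag{5}$$
The infimum is over Brownian motions started at $0$, in any filtration, and unions $J\subset[0,T]$ of a bounded random number $n$ of committed steps. Define $\Gamma^\circ$ in the same way with interruptible steps. Let $e_T=E|B_T|=\sqrt{2T/\pi}$, which is the expected local time of $B$ at zero.

**Proposition 3** *We have*
$$\liminf_{T\to\infty}\frac{\Gamma(T)}{e_T}\ge\frac{3^{2/3}}2,\qquad \lim_{T\to\infty}\frac{\Gamma^\circ(T)}{e_T}=\frac{(3/4)^{2/3}}2.$$

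**Proof.** Let $\phi(z)=(z^+)^2-\frac13(z^+)^3$. We first bound the gain $E\phi(z+B_v)-\phi(z)$ from one step.

For $z\ge2$, the function $\phi$ lies below its tangent at $z$, so the gain is nonpositive for every bounded stopping time $v$. For $z\le2$ we have $\phi(z)\ge0$. Also $\phi\le\frac43\,1_{(0,3)}$ everywhere. Hence the gain is always at most $4/3$.

For deterministic $v$ we claim that it is at most $1/3$. Put $Y=z+B_v$. On $z\le2$ the gain is at most $\frac43P(0<Y<3)$, which tends to zero as $|z|+v\to\infty$. The gain also vanishes at $v=0$. Its positive supremum is therefore attained at a critical point with $v>0$.

Write $M_0=P(Y>0)$ and $M_j=E(Y^+)^j$. Stationarity in $v$ and $z$ gives
$$M_1=M_0,\qquad M_2=2M_0-\phi'(z).$$
Gaussian integration by parts gives $M_2=zM_1+vM_0$ and $M_3=zM_2+2vM_1$. The gain at the critical point is thus
$$M_2-\tfrac13M_3-\phi(z)=\tfrac23M_0-\tfrac13(1-z)\phi'(z)-\phi(z)=\tfrac23(M_0-z^+).$$
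If $z\le0$ or $z\ge\frac12$, this is at most $1/3$. If $0<z<\frac12$, then $M_1^2\le M_0M_2$ gives $z+v\ge1$, so $v>\frac12$. Hence $M_0\le\frac12+z/\sqrt{2\pi v}\le\frac12+z$, and the claim follows.

Now take $\alpha^3=3$ for committed steps and $\alpha^3=3/4$ for interruptible ones. Let $\psi(y)=\alpha^3\phi(1+y/\alpha)$, so that $\frac12\psi''(y)=-y1_{\{y>-\alpha\}}$. The increment $\Delta_i\psi$ of $\psi(B)$ over step $i$ has conditional mean at most $1$.

The integrand in (5) is nonnegative and equals $B^-+B1_J$. Discard it on $\{B<-\alpha\}$ and apply Itô's formula on each step. The expectation in (5) is then at least
$$E\int_0^TB_t^-1_{\{B_t\ge-\alpha\}}\,dt+E\sum_i(1-\Delta_i\psi).\tag{6}$$
The second term is nonnegative. By the occupation times formula, the first is
$$\int_0^\alpha y\,\big(E|B_T+y|-y\big)\,dy=\tfrac12\alpha^2e_T+O(1).$$
This proves both lower bounds.

For interruptible steps, start a step whenever $B$ reaches $-\alpha$ while none is running, and end it when $B$ reaches $\alpha$ or at time $T$. Nothing is then discarded, so the cost equals (6). Completed steps have $\Delta_i\psi=1$, and an unfinished one has $\Delta_i\psi\ge0$. The second term in (6) is therefore at most $1$. The number of steps has finite mean, so capping it at a large integer changes the cost arbitrarily little. ■

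### 3.3 A Fee per Step

Let $L^z$ be the local time of $X$ at $z$, and put $\Lambda^z=E\int_0^\tau D_t\,dL^z_t$. We first show that a good policy cannot avoid the level $b$.

**Proposition 4** *Every policy with loss $\ell$ satisfies $\frac k2\Lambda^b\ge h(x)-C\sqrt\ell$.*

**Proof.** Let $\varrho=\min\{2\nu,\tilde p\}$ and $f(x)=\min\{1,e^{\varrho(x-z)}\}$. Away from $z$ we have $\mathcal Af\le0$ and $\mathcal Lf\le0$. The Itô–Tanaka formula for $D_tf(X_t)$ gives $\Lambda^z\le2/\varrho$ for all $z$.

The function $h$ has a convex kink at $a$ and a concave kink of size $k$ at $b$. Elsewhere $\mathcal Ah\ge0$ and $\mathcal Lh\ge-C1_{(a,b)}$. The same formula therefore gives
$$\tfrac k2\Lambda^b\ge h(x)-E[D_\tau h(X_\tau)]-C\,E\int_0^\tau D_t1_{J^c}1_{(a,b)}(X_t)\,dt.$$
By Proposition 2(d), $h^2\le C(W-F)$. The first expectation is thus at most $C\sqrt\ell$.

Split the second expectation at the level $b-\eta$. The part below that level is at most $C\ell/\eta$, by Proposition 2(c). The part above it is at most $\int_{b-\eta}^b\Lambda^z\,dz\le C\eta$. Optimizing over $\eta>0$ completes the proof. ■

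Write $G_\lambda=W-W_\lambda$ for the least possible sum of loss and fees, and set
$$\lambda=cp\,\varepsilon^3.$$
The next result shows that crossing the learning region is cheap, even though committed steps can overshoot.

**Proposition 5** *Let $\chi\equiv1$. For either kind of step, all small $\varepsilon$ and all $x$,*
$$G_\lambda(x)\le h(x)G_\lambda(b)+C\varepsilon^3\sqrt{1+\min\{|x-b|,\,b-a\}/\varepsilon}.\tag{7}$$

**Proof.** For $x\ge b$, waiting until $X$ reaches $b$ causes no loss, so $G_\lambda(x)\le h(x)G_\lambda(b)$. For $x\le a+\varepsilon^{3/2}$, launching loses at most $C\varepsilon^3$.

It remains to treat $R=(a+\varepsilon^{3/2},b)$. For $Z$ standard normal, $E\sqrt{(1+sZ)^+}=1-s^2/8+O(s^4)$. Fix $s_0\in(0,1]$ such that this is at most $1-s^2/10$ for $0\le s\le s_0$. At $x\in R$ put
$$d_a=x-a,\quad d_b=b+\varepsilon-x,\quad d=\min\{d_a,d_b\},\quad s=s_0(\varepsilon/d_b)^{1/8},$$
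and take a committed step of length $v=s^2d^2$. Repeat until a step ends outside $R$. Let $n$ be the number of steps and $X'$ the final position.

*Number of steps.* For nonnegative $f$, a Gaussian change of measure gives
$$E\big[e^{\nu(x+B_v-\nu v)}f(x+B_v-\nu v)\big]=e^{\nu x-\nu^2v/2}\,Ef(x+B_v).$$
Hence one step multiplies $\Phi=e^{\nu x}\sqrt{d^+}$ in mean by at most $1-s^2/10$. It multiplies $\Phi_b=e^{\nu x}\sqrt{d_b^+}$ in mean by at most $1-(sd/d_b)^2/10$.

On $R$ we have $s^2\ge\kappa\varepsilon^{1/4}$ and $\kappa\varepsilon^{3/4}\le\Phi\le C$. Thus $P(n>j)\le C\varepsilon^{-3/4}\exp(-\kappa j\varepsilon^{1/4})$. From any starting point in $R$,
$$En\le C\varepsilon^{-1/4}\ln(1/\varepsilon)\le C\varepsilon^{-1/2}.$$

While $d_b\le d_a$, the supermartingale $\Phi_b$ falls in mean by at least $\kappa s^2\sqrt{d_b}\ge\kappa\sqrt\varepsilon$ per step. The expected number of steps before entering $R\cap\{d_b>d_a\}$ is therefore at most $C\sqrt{d_b(x)/\varepsilon}$. On that set $\Phi_b\ge\kappa$, so it is entered with probability at most $C\sqrt{d_b(x)}$. Combining these bounds,
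$$En\le C\sqrt{d_b(x)/\varepsilon}.\tag{8}$$

*Loss per step.* One of $d_a,d_b$ is at least $(b-a)/2$, and in either case $\sqrt v\le C\varepsilon^{1/8}d_a$. At any given time during the step, including its end, the probability of being below $a$ is therefore at most $\exp(-\kappa\varepsilon^{-1/4})\le C\varepsilon^3$. By Proposition 2(b), the expected loss in the step is at most
$$C\varepsilon^3+cp\,v^{3/2}e^{-(b-x)^2/(2v)}.$$
If $b-x\le\varepsilon$, then $\sqrt v\le2\varepsilon$. Otherwise $b-x\ge d_b/2$, and the second term is at most $Cd_b^3e^{-1/(8s^2)}\le Cd_b^3s^{24}\le C\varepsilon^3$. Each step thus costs at most $C\varepsilon^3$, including its fee.

*Final position.* The process $(e^{2\nu X}-e^{2\nu a})/(e^{2\nu b}-e^{2\nu a})$ is a martingale during steps and is bounded below. Fatou's lemma gives
$$P(X'\ge b)\le h(x)+C\,P(X'<a)\le h(x)+C\varepsilon^3En.$$
Apply Bellman's principle at $X'$, using the two cases at the start of the proof and $0\le G_\lambda\le\bar S$. This yields $G_\lambda(x)\le h(x)G_\lambda(b)+C\varepsilon^3En$, and (8) gives (7). ■

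**Proposition 6** *The limit $\theta=\lim_{T\to\infty}\Gamma(T)/e_T$ exists and is finite. If $\chi(b)=1$, then as $\lambda\downarrow0$, uniformly in $x$,*
$$\lambda^{-2/3}G_\lambda(x)\to A\,h(x),\qquad A=\frac{2\theta}k(cp)^{1/3}.$$
*The same holds for interruptible steps with $\Gamma^\circ$ in place of $\Gamma$.*

**Proof.** The argument is the same for both kinds of step. Fix $T\ge1$ with $\Gamma(T)>1$, which holds for all large $T$ by Proposition 3. The error terms below refer to $\varepsilon\to0$ with $T$ fixed, and are uniform in $x$ and in the policy. The constants $C$ do not depend on $T$.

*Upper bound.* It suffices to take $\chi\equiv1$. Choose a strategy for (5) with cost at most $\Gamma(T)+1$. Starting at $b$, run it on $[0,\varepsilon^2T]$, driven by $\tilde B_t=B_{\varepsilon^2t}/\varepsilon$. Then $X_{\varepsilon^2t}=b+\varepsilon\tilde B_t+O(\varepsilon^2)$.

By Proposition 2(a), the loss and fees on this interval total at most $\lambda(\Gamma(T)+1+o(1))$. The kink of $h$ gives
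$$Eh(X_{\varepsilon^2T})=1-\tfrac k2\varepsilon e_T+O(\varepsilon^2).$$
Bellman's principle and (7) now imply
$$G_\lambda(b)\le\lambda\big(\Gamma(T)+CT^{1/4}+o(1)\big)+\big(1-\tfrac k2\varepsilon e_T+O(\varepsilon^2)\big)G_\lambda(b).$$
Solve for $G_\lambda(b)$ and use (7) again, whose last term is $O(\varepsilon^{5/2})$. We obtain
$$\frac{G_\lambda(x)}{cp\,\varepsilon^2}\le\frac2k\,\frac{\Gamma(T)+CT^{1/4}}{e_T}\,h(x)+o(1).\tag{9}$$

*Lower bound.* Consider any policy. By (9) we may assume that its loss is at most $\varepsilon$. We may also assume that it launches only when $X\le x^*$, since postponing a launch until then does not lower the payoff. After the launch, continue $X$ with the waiting dynamics.

Let $S_1$ be the first visit to $b$, and let $S_{j+1}$ be the first visit at or after $S_j+\varepsilon^2T$. Call $[S_j,S_j+\varepsilon^2T]$ a block, and put
$$M=E\sum_jD_{S_j}1_{\{S_j<\tau\}}.$$
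Local time at $b$ grows only inside blocks. By Tanaka's formula, its conditional mean growth in a block is $\varepsilon e_T+O(\varepsilon^2)$. Proposition 4 therefore gives
$$M\varepsilon\,(e_T+o(1))\ge\Lambda^b\ge\tfrac2k\,h(x)-o(1).\tag{10}$$

Now fix a block starting at $S<\tau$. Put $\tilde B_t=(B_{S+\varepsilon^2t}-B_S)/\varepsilon$. Let $\zeta$ be the first time that $|\tilde B|=\varepsilon^{-1/4}$, capped at $T$. Until $\zeta$ we have $|X-b|\le2\varepsilon^{3/4}$. During this period no launch occurs, because $x^*<b$. We also have $\chi(X)=1-o(1)$, $D=D_S(1-o(1))$ and
$$q(X)=cp\,\varepsilon\,(\tilde B^++o(1)),\qquad m(X)=cp\,\varepsilon\,(\tilde B^-+o(1)).$$

In rescaled time, keep the steps that are in progress at $0$ or start before $\zeta$, and intersect them with $[0,T]$. This defines a strategy for (5). A committed step remains committed, since its shortened length is known when its retained part begins. The conditional cost of this strategy, given the past at $S$, is therefore at least $\Gamma(T)$.

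All but at most one of the retained steps end in $(0,\zeta]$, and so pay their fee inside the block. The running cost after $\zeta$ is at most $E[1_{\{\zeta<T\}}\int_0^T|\tilde B_t|\,dt]=o(1)$. The conditional loss and fees of the original policy in the block are thus at least
$$D_S\,\lambda\,(\Gamma(T)-1-o(1)).$$
Summing over blocks and using (10),
$$\frac{G_\lambda(x)}{cp\,\varepsilon^2}\ge\frac2k\,\frac{\Gamma(T)-1}{e_T}\,h(x)-o(1).\tag{11}$$

*The limit.* At $x=b$, inequalities (9) and (11) show that for all large $T$ and $T'$,
$$\frac{\Gamma(T)-1}{e_T}\le\frac{\Gamma(T')+CT'^{1/4}}{e_{T'}}.$$
Hence $\Gamma(T)/e_T$ is bounded, and its upper limit is at most its lower limit. Letting $T\to\infty$ in (9) and (11), and using $cp\,\varepsilon^2=(cp)^{1/3}\lambda^{2/3}$, completes the proof. ■

### 3.4 The Bound for N Steps

The Lagrangian bound $W-V_N\ge\sup_\lambda(G_\lambda-\lambda N)$ gives $4A^3/(27N^2)$ to leading order at $x=b$. This turns out to be too small by a factor of 27. To find the true constant, we let the fee depend on the number of steps remaining.

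**Proposition 7** *Under Assumptions 1 to 3, as $N\to\infty$, uniformly in $x$,*
$$N^2(W-V_N)(x)\to\Theta\,\frac{cp}{k^3}\,h(x),\qquad N^2(W-V_N^\circ)(x)\to\frac94\,\frac{cp}{k^3}\,h(x).$$
*The constant $\Theta=32\theta^3$ is universal and satisfies $36\le\Theta<\infty$.*

**Proof.** We show that $N^2(W-V_N)\to4A^3h$, by an argument that applies to both kinds of step. Since $4A^3=32\theta^3cp/k^3$, Propositions 3 and 6 then give the stated constants.

Fix $u>0$ and put $\lambda_n=(u/n)^3$. The function $\lambda\mapsto G_\lambda(x)$ is an infimum of nondecreasing affine functions, so it is concave and nondecreasing. For fixed $t>1$ and large $n$,
$$\frac{G_{t\lambda_n}-G_{\lambda_n}}{(t-1)\lambda_n}\le\frac{G_{\lambda_{n-1}}-G_{\lambda_n}}{\lambda_{n-1}-\lambda_n}\le\frac{G_{\lambda_n}-G_{\lambda_n/t}}{(1-1/t)\lambda_n}.$$
Multiply by $\lambda_n^{1/3}$, apply Proposition 6, and let $t\downarrow1$. The middle expression then tends to $\frac23Ah$ uniformly. Since $\lambda_{n-1}-\lambda_n\sim3\lambda_n^{4/3}/u$,
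$$W_{\lambda_n}-W_{\lambda_{n-1}}=\lambda_n\Big(\frac{2A}u\,h+o(1)\Big)\quad\text{uniformly.}\tag{12}$$

*Lower bound on the loss.* Let $u<2A$. Choose $\chi$ with $\chi(b)=1$, supported where $h\ge(u+2A)/(4A)$. On that set $2Ah/u$ exceeds $1$ by a fixed margin. Using (12) there and monotonicity elsewhere, we find $n_0$ such that
$$W_{\lambda_{n-1}}\le W_{\lambda_n}-\lambda_n\chi\qquad(n>n_0).$$
By (3), $\mathcal TW_{\lambda_{n-1}}\le W_{\lambda_n}$. Starting from $V_0\le W_{\lambda_{n_0}}$, induction gives $V_N\le W_{\lambda_{n_0+N}}$. Hence
$$N^2(W-V_N)\ge Au^2h-o(1).$$

*Upper bound on the loss.* Let $u>2A$ and $\chi\equiv1$. Since $h\le1$, (12) gives $W_{\lambda_{n-1}}\ge W_{\lambda_n}-\lambda_n$ for all $n$ above some $n_0$. Thus $\mathcal TW_{\lambda_{n-1}}\ge W_{\lambda_n}$ for these $n$.

To start the induction, put $\lambda=\lambda_{n_0}$. A policy with nonnegative payoff net of fees has $\lambda E\sum_iD_{\tau_i}\le\bar S$, and hence $ED_{\tau_{j+1}}\le\bar S/(\lambda j)$. Abandoning the project at $\tau_{j+1}$ sacrifices at most $\bar S^2/(\lambda j)$. For a fixed large $j$ we therefore have $V_j\ge W_\lambda-\lambda$ everywhere, and (3) gives $V_{j+1}\ge W_{\lambda_{n_0}}$.

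Induction now yields $V_{j+1+i}\ge W_{\lambda_{n_0+i}}$ for all $i\ge0$. Hence
$$N^2(W-V_N)\le Au^2h+o(1).$$
Letting $u\to2A$ in both bounds completes the proof. ■

## 4 Numerical Example and Economic Analysis

### 4.1 Go/No-Go Funding

We now fix the investment levels in advance. The firm may still suspend investment at will, and may even launch early. By Proposition 1, this covers the go/no-go model.

**Proposition 8** *Under Assumptions 1 to 3, for each $x\in(a,b)$ there is $\kappa_x>0$ with the following property. For every $N\ge1$ and all deterministic step lengths $v_1,\dots,v_N$, every policy that uses these lengths in order has loss at least $\kappa_x/N$.*

**Proof.** Constants may now depend on $x$. Knight's theorem states that orthogonal continuous local martingales, each run on its own quadratic variation clock, are independent Brownian motions on a possibly enlarged space (Revuz and Yor, 1999, Chapter V). Apply it to $\int1_J\,dB$ and $\int1_{J^c}\,dB$ to write
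$$X_t=Y(|[0,t]\cap J|)+H(|[0,t]\setminus J|).$$
Here $Y$ and $H$ are independent Brownian motions started at $x$ and $0$, with drifts $-\nu$ and $\mu$. We call their arguments the technical clock and the market clock.

Fix $x'\in(x,b)$, and let $\eta=\eta_0/N$ with $\eta_0$ small. Let $S$ be the first time that $Y$ hits $a+\sqrt\eta$. With probability at least some $\kappa_1>0$, independent of $\eta$, we have $Y<x'$ on $[0,S]$.

The inverse Gaussian density of $S$ is bounded uniformly for small $\eta$. The interval $[S,S+\eta]$ therefore contains a partial sum $v_1+\dots+v_i$ with probability at most $CN\eta$. Choose $\eta_0$ to make this at most $\kappa_1/2$. By the strong Markov property, scaling and independence, the following hold together with probability at least $\kappa$:

- $Y<x'$ on $[0,S]$, and $[S,S+\eta]$ contains no partial sum.
- $Y\le a-\sqrt\eta$ on $[S+\eta/2,S+\eta]$.
- $|H|\le\sqrt\eta/2$ on $[0,\eta]$.

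On this event, follow the policy until the firm launches, the market clock reaches $\eta$, or the technical clock reaches $S$. Up to that time $X\in[a+\sqrt\eta/2,\;x'+\sqrt\eta/2]$ and $D\ge e^{-\bar r\eta}$.

In the first case, the launch contributes at least $\kappa\eta$ to (4), by Proposition 2(d). In the second, waiting contributes at least $\kappa\eta$, by Proposition 2(c). In the third, the current step runs until the technical clock passes $S+\eta$. It spends a time of at least $\eta/2$ below $a$, and contributes at least $\kappa\eta$ by Proposition 2(b). Taking expectations proves the claim. ■

Thus, from the learning region, coming within $\Delta$ of $W$ takes at least order $\Delta^{-1}$ go/no-go steps. With fast steps and variable investment levels, order $\Delta^{-1/2}$ steps are necessary and sufficient. For the same small loss, committed steps must be asymptotically $\sqrt{4\Theta/9}\ge4$ times as numerous as interruptible ones. This ratio does not depend on the data.

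### 4.2 Comparative Statics

When $\beta=0$, the conditions defining the thresholds reduce to
$$b-a=\frac{\bar S}{2c}-\frac1p,\qquad e^b=2c\Big(e^{b-a}-\frac p{p+1}\Big).$$

Take $\bar S=100$, $r=0.05$, $\sigma_k=0.2$ and $r-\delta=0.03$. These values reproduce the launch option value $15.77$ at $K=100$ in Table 1 of Errais and Sadowsky. With the illustrative choice $c=25$ and $\beta=0$, the learning region is approximately $42.5<K<182.8$, and unlimited learning raises the value at $K=100$ to $24.93$. The coefficient of $N^{-2}$ there is about $1.36$ for interruptible steps, and at least $21.7$ for committed steps.

The coefficient also shows the role of market uncertainty. Take $\beta=0$ and $\delta=r$, so that $p(p+1)=2r/\sigma_k^2$. As $\sigma_k\to0$ we have $p\to\infty$ while $k-p$ stays bounded. Hence
$$\frac{cp}{k^3}\sim\frac{c\,\sigma_k^2}{2r}.$$
For small volatility, the coefficient in (1) is therefore proportional to the market variance. Market moves keep returning a suspended project to the learning region, and each return uses up steps.

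## 5 Conclusions

We have found the exact first order cost of limiting a pilot project to $N$ steps, for fixed revenues, lognormal costs and a sufficiently low constant price of learning. In the limit of fast steps, variable investment levels achieve a loss of order $1/N^2$, and no pilot satisfying our assumptions does better. From the learning region, levels fixed in advance lose at least order $1/N$. The leading loss in (1) arises at the boundary between learning and waiting.

Two questions remain open. The first is the exact value of $\Theta$, which is determined by problem (5). The second is whether the same law holds with stochastic revenues, where the boundary between learning and waiting is a curve.
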